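# Near-Optimal Biased Differentially Private Algorithms for Nonlinear Queries: Degree Four Is Tractable and Degree Five Is Conditionally Hard

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A contract for private data promises each seller a privacy level and promises the buyer a mean squared error $K$. We ask whether a broker limited to polynomial time can keep these promises whenever some algorithm can. We consider pure differential privacy, individual privacy losses of at most one, and real-valued queries of degree $k$, that is, sums of terms that each involve at most $k$ sellers. We introduce a biased algorithm that releases the noisy value of a zero-sum game. It always meets every seller's privacy level. Whenever error $K$ is attainable, its error is at most $97K$ for every query of degree two over any finite alphabet. Its error is then $O(K)$ for every query of degree at most four over a fixed alphabet, and for every polynomial of degree at most four on $[0,1]^n$. Assuming the hardness of tensor PCA, we show that no polynomial-time algorithm achieves any constant factor at degree five, even for binary data and equal privacy levels. We also give a quadratic query on which term-by-term biasing needs $\Omega(\sqrt n)$ times the total privacy loss of our algorithm.

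**INDEX TERMS** Biased Algorithms, Computational Complexity, Contract Design, Differential Privacy

## I. INTRODUCTION

When individuals are paid for their privacy loss, the algorithm that answers a query determines the price of the answer. Khalili, Zhang and Liu [1] made this point in a market with $n$ sellers, one buyer and a trusted broker. Their broker shrinks each datum toward the midpoint of its range before adding noise. The resulting bias lowers both the sellers' privacy losses and the buyer's payment. For a nonlinear query $Q=\sum_j f_j$, they shrink each term separately.

This leaves open how a nonlinear query should be biased. Shrinking the terms separately ignores cancellation among them, and we will see that the loss can be polynomial in $n$. With unlimited computation, the broker could use the function of small sensitivity that is closest to $Q$. The usual construction of that function optimizes $Q$ over the databases around the true one, a problem that is NP-hard already for quadratic queries.

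We replace this optimization by a game. Two players each receive a copy of the database and pay to alter it. One tries to lower the answer and the other tries to raise it. Each player supplies half of the variables in every term, so each faces a problem of half the original degree. The true data enter only through the players' payments, which bounds the sensitivity of the game's value. For a sum of bits, this value is exactly the biased estimate of [1].

Our results are as follows. The privacy losses are arbitrary numbers in $[0,1]$, and the benchmark ranges over all private algorithms, efficient or not.

- For degree two and any finite alphabet, a linear program gives error at most $97K$ whenever error $K$ is attainable.
- For degree at most four, a semidefinite game gives error $O(K)$. The constant depends polynomially on the alphabet size, and it is absolute for polynomials on $[0,1]^n$. In both results, dispensing with the input $K$ costs a factor $O(\log^2 n)$.
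- For degree five, no polynomial-time algorithm achieves a constant factor, assuming that tensor PCA is hard. This holds even if the algorithm is promised that error $K$ is attainable.

For binary data, and under this assumption, four is therefore the largest degree at which an efficient broker is within a constant factor of an unrestricted one.

Section II reviews earlier work and Section III gives the model. Section IV introduces the game, Section V analyzes it, and Section VI treats degree five. Sections VII and VIII return to contracts, and Section IX concludes. The longer proofs are in Section X.

## II. RELATED WORK

Ghosh and Roth [3] initiated the purchase of differential privacy [2] and used a biased estimator for counts. Weighted Laplace estimators with individual privacy levels, and their optimality for means and frequencies, are studied in [4]–[6]. These works concern linear statistics.

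For nonlinear queries, it is standard to replace the query by a function of small sensitivity [7]–[10]. Efficient constructions are known for particular statistics, such as subgraph counts. The general construction of Cummings and Durfee [10] allows individual sensitivities, and the inverse sensitivity mechanism of Asi and Duchi [11] is nearly instance optimal. Both take exponential time in general. With black-box access to the query, $n^{\Omega(1/\epsilon)}$ evaluations can be necessary [12]. Recent polynomial-time results treat monotone statistics [13].

Closest to our degree-two result is the work of Chaudhuri, Loh, Pandey and Sarkar [14]. They reweight the terms of a U-statistic and obtain nearly optimal rates over classes of kernels. To our knowledge, no earlier efficient algorithm is within a constant factor of the optimum for every quadratic query, even with equal privacy levels.

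We borrow several ideas. Semidefinite relaxations of the distance to the true database appear in [15], and the algorithmic use of Grothendieck's inequality goes back to [19]. Zero-sum games have been used to produce synthetic data [16], with one player choosing data and the other choosing queries. Combining group privacy with computationally indistinguishable inputs is the route to the estimation lower bounds of Georgiev and Hopkins [17]; see also [18]. Our contributions are the game that halves the degree, its analysis, and a reduction that applies at the first degree the game does not cover.

## III. PRELIMINARIES

### A. PRIVACY, ACCURACY AND FEASIBILITY

Seller $i$ holds $x_i\in X$, and the buyer requests $Q(x)$, where $Q:X^n\to\mathbb R$ and $n\ge2$. A privacy profile is a vector $\epsilon\in[0,1]^n$. We write
$$\epsilon(S)=\sum_{i\in S}\epsilon_i,\qquad d(x,y)=\epsilon(\{i:x_i\ne y_i\}).$$

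**Definition 1 (Privacy and Accuracy [1], [2]):** An algorithm $A$ is *$\epsilon$-private* if $\Pr\{A(x)\in E\}\le e^{\epsilon_i}\Pr\{A(x')\in E\}$ for every $i$, every event $E$, and all $x,x'$ that differ only in entry $i$. It is *$K$-accurate* if its mean squared error (MSE) $\mathbb E(A(x)-Q(x))^2$ is at most $K$ for every $x$.

The pair $(\epsilon,K)$, with $K>0$, is *feasible* if some algorithm has both properties. We denote the infimum of the feasible $K$ by $K^*(Q,\epsilon)$.

Let $N(b)$ be Laplace noise of scale $b$ and variance $2b^2$. Drawing noise is a primitive operation. Numerical inputs, including $\sqrt K$, are taken to be rational.

### B. QUERIES OF BOUNDED DEGREE

**Definition 2 (Degree):** For finite $X$, a query has *degree at most $k$* if $Q(x)=\sum_{|I|\le k}f_I(x_I)$. The functions $f_I$ are arbitrary and are given as tables.

For binary data this is the degree of $Q$ as a polynomial. Degree two includes weighted cuts and all pairwise kernel statistics.

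**Definition 3 (Stability):** A query is *$\beta$-stable* if, for all $x,y$,
$$|Q(x)-Q(y)|\le\beta\,(1+d(x,y)).\tag{1}$$

**Theorem 1 (Lower Bound):** Suppose an $\epsilon$-private algorithm has MSE at most $K$ at every $z$ with $z_i\in\{x_i,y_i\}$ for all $i$. Then (1) holds for $x,y$ with $\beta=2\sqrt K$. In particular, if $(\epsilon,K)$ is feasible then $Q$ is $2\sqrt K$-stable.

This is a version of the familiar modulus-of-continuity bound (compare [11]), and a short proof is in the Appendix. Our task is to match it efficiently.

## IV. A BIASED ALGORITHM BASED ON A GAME

The game has three ingredients.

- A compact convex set $\mathcal P$ contains a point $\delta_x$ for each database $x$.
- A symmetric payoff $B(\mu,\nu)$ is affine in each argument and satisfies $B(\delta_x,\delta_x)=Q(x)$.
- A penalty $\Pi(x,\mu)\ge0$ is continuous and convex in $\mu$. It vanishes at $\mu=\delta_x$, and it changes by at most $\epsilon_i$ when $x_i$ changes.

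For $b>0$, define
$$g_b(x)=\min_{\mu\in\mathcal P}\max_{\nu\in\mathcal P}\Big\{B(\mu,\nu)+\frac b2\Pi(x,\mu)-\frac b2\Pi(x,\nu)\Big\}.\tag{2}$$

**Theorem 2 (A Biased Algorithm):** The algorithm $A_{game}(x)=g_b(x)+N(b)$ is $\epsilon$-private. Its bias satisfies
$$|g_b(x)-Q(x)|\le\max_{\mu\in\mathcal P}\Big\{|B(\mu,\delta_x)-Q(x)|-\frac b2\Pi(x,\mu)\Big\}.\tag{3}$$

*Proof.* Changing $x_i$ changes the expression in braces in (2) by at most $b\epsilon_i$, uniformly in $\mu$ and $\nu$. Hence it changes $g_b$ by at most $b\epsilon_i$, and the Laplace noise gives privacy.

Taking $\mu=\delta_x$ gives $g_b(x)\le\max_\nu\{B(\delta_x,\nu)-\frac b2\Pi(x,\nu)\}$. Taking $\nu=\delta_x$ gives $g_b(x)\ge\min_\mu\{B(\mu,\delta_x)+\frac b2\Pi(x,\mu)\}$. Since $B$ is symmetric, (3) follows. ∎

In (3), one player stays at the true database. We never need to control the payoff when both players deviate, and this is what halves the degree.

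## V. QUERIES OF DEGREE AT MOST FOUR

### A. DEGREE TWO

Let $\mathcal P$ consist of the tuples $p=(p_1,\dots,p_n)$ of distributions on $X$, and let $\delta_x$ be the tuple of point masses at the $x_i$. Write $Q(p)$ for the expectation of $Q$ under the product distribution. Set
$$B(p,p')=2Q\Big(\frac{p+p'}2\Big)-\frac{Q(p)+Q(p')}2,\qquad \Pi(x,p)=\sum_i\epsilon_i\big(1-p_i(x_i)\big).\tag{4}$$
A term $f_{ij}$ contributes $\frac12[f_{ij}(p_i,p_j')+f_{ij}(p_i',p_j)]$ to $B$, so $B$ is affine in each argument. The maximum in (2) separates over the sellers. Thus $g_b(x)$ is the value of a linear program with $O(n|X|)$ variables and constraints.

Let $\Delta_i(x)=\max_{a\in X}|Q(a,x_{-i})-Q(x)|$ be the local sensitivity to seller $i$.

**Theorem 3:** Let $Q$ have degree at most two over any finite alphabet.

1. For every $b$ and $x$, the bias of $A_{game}$ is at most $\frac12\sum_i(\Delta_i(x)-b\epsilon_i)_+$.
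2. If $Q$ is $\beta$-stable and $b\ge3\beta$, the bias is at most $5\beta/2$. In particular, if $(\epsilon,K)$ is feasible, then $A_{game}$ with $b=6\sqrt K$ is $97K$-accurate.
3. Suppose some $\epsilon$-private algorithm has MSE at most $K$ on $\{z:d(x,z)\le2\}$. Then $A_{game}$ with $b=16\sqrt K$ has MSE at most $537K$ at $x$.

*Proof.* See Appendix. ∎

For $X=\{0,1\}$ and $Q(x)=\sum_i x_i$, the game can be solved one seller at a time. The result is
$$g_b(x)=\sum_i\Big(a_ix_i+\frac{1-a_i}2\Big),\qquad a_i=\min\{1,b\epsilon_i\}.$$
This is the estimator of [1], and part 1 reduces to its bias bound $\sum_i(1-a_i)/2$. For a general pairwise query, part 1 shows that there is no bias at any database where $\Delta_i(x)\le b\epsilon_i$ for all $i$.

### B. DEGREES THREE AND FOUR

At degree four, each player faces a quadratic problem. We let a player choose first and second moments, subject to a semidefinite constraint. Grothendieck's inequality then limits what a player gains from this relaxation.

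**Theorem 4:** Let $Q$ have degree at most four over an alphabet of size $r+1$. Alternatively, let $Q$ be a polynomial of total degree at most four on $[0,1]^n$, and put $r=4$. There is a polynomial-time algorithm, with input $(Q,\epsilon,K,x)$, that is always $\epsilon$-private and is $C_0r^{10}K$-accurate whenever $Q$ is $2\sqrt K$-stable. In particular, it has this accuracy whenever $(\epsilon,K)$ is feasible. The constant $C_0$ is absolute.

*Proof.* See Appendix. ∎

The constant $C_0$ is large, and we have not tried to reduce it.

The algorithm does not test feasibility, which would be intractable. To see this, let $Q$ be the fraction of satisfied minus the fraction of violated equations in a system of three-variable equations modulo two. Then $K^*(Q,0)=(\max Q)^2$, and by [20] it is NP-hard to approximate this within any constant factor.

### C. ANSWERING WITHOUT AN ACCURACY TARGET

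A contract specifies $K$. If only the privacy levels are given, the scale $b$ can be selected privately by a variant of the generalized exponential mechanism of [9].

**Theorem 5:** For the queries of Theorem 3, and for those of Theorem 4 with $r$ fixed, there is a polynomial-time $\epsilon$-private algorithm with input $(Q,\epsilon,x)$ whose MSE is $O(\log^2n)\,K^*(Q,\epsilon)$.

*Proof.* See Appendix. ∎

## VI. QUERIES OF DEGREE FIVE

In tensor PCA [21] of order $p$ and dimension $s$, a test must distinguish $Z$ from $Z+\lambda v^{\otimes p}$. Here $Z$ has $s^p$ independent standard Gaussian entries, and $v$ is uniform on $\{\pm1\}^s$. The usual conjecture is that efficient tests fail when $\lambda$ is polynomially smaller than $s^{-p/4}$. See [22] for evidence. We need one value of $\lambda$ in this range.

**Assumption 1:** For each fixed $p\ge3$ and $\lambda=s^{-2p/7}$, the acceptance probabilities of any randomized polynomial-time test on these two distributions differ by $o(1)$ as $s\to\infty$.

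**Theorem 6:** Under Assumption 1, there is an absolute constant $K_0$ such that, for every constant $C$, no randomized polynomial-time algorithm has the following property. For every query $Q$ of degree at most five on $\{\pm1\}^n$, and every common privacy level $\epsilon\in(0,1]$ for which $(\epsilon,K_0)$ is feasible, the algorithm is $\epsilon$-private and $CK_0$-accurate.

*Proof.* See Appendix. ∎

Nothing, not even privacy, is required on infeasible inputs. The obstacle is therefore different from the hardness of testing feasibility, which is already present at degree three.

The number five comes from interpolation. Our reduction can conceal terms of order three or more in an unknown direction. To join two visible queries by a concealed one, we must match a value and two derivatives at each end. These are six conditions, and a form in two variables has six coefficients when its degree is five.

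## VII. CONSEQUENCES FOR CONTRACT DESIGN

Consider a query covered by Theorem 3 or 4, and any mechanism that selects payments and a profile $\epsilon\in[0,1]^n$ for which $(\epsilon,K)$ is feasible. In the model of [1], a seller's utility depends only on the seller's valuation, payment and privacy level. Answering the query with our algorithm changes none of these. Individual rationality and incentive compatibility are therefore preserved, under both full information and information asymmetry. The answer takes polynomial time, and the error bound grows only by the factor in the theorem.

For finite $X$, the profiles $\epsilon\in[0,1]^n$ that satisfy (1) with $\beta=2\sqrt K$ form a polytope. It contains every feasible profile, and our accuracy guarantees hold at all of its points. Minimizing total privacy cost over it thus costs no more than any $K$-accurate algorithm with losses at most one. This minimization does not involve the data. It has exponentially many constraints, however, and we do not claim to solve it efficiently.

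## VIII. NUMERICAL EXAMPLE

Let $h\ge1024$ be a power of two, and let $H$ be an $h\times h$ Hadamard matrix. There are $n=2h$ sellers, holding $y,z\in\{\pm1\}^h$. The buyer requests $Q=y^{\mathsf T}Hz$ with $K=h^3/10$.

*Term-by-term bias.* After rescaling the terms, the nonlinear algorithm of [1] releases $\sum_{ij}a_{ij}H_{ij}y_iz_j+N(b)$ with $a_{ij}\in[0,1]$. Its total privacy loss is $4\sum a_{ij}/b$. Choose $z$ at random and then choose the worst $y$. By Khintchine's inequality, the worst-case bias is at least
$$\frac1{\sqrt2}\sum_i\Big(\sum_j(1-a_{ij})^2\Big)^{1/2}\ge\frac1{\sqrt{2h}}\sum_{ij}(1-a_{ij}).$$
Accuracy $K$ therefore forces $\sum a_{ij}>h^2/2$. It also forces $2b^2\le K$. The total privacy loss then exceeds $8\sqrt h$.

*The game.* Changing $t$ entries changes $Q$ by at most $3h\sqrt t$. At a common level $\epsilon$ we have $2\sqrt{\epsilon t}\le1+\epsilon t$, so $Q$ is stable with $\beta=3h/(2\sqrt\epsilon)$. Theorem 3 with $b=3\beta$ gives MSE at most $97\beta^2/4\le55h^2/\epsilon$. Hence $\epsilon=550/h$ suffices, and the total privacy loss is $1100$ for every $h$.

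With equal linear valuations and full information, the payments for the same accuracy differ by a factor $\Omega(\sqrt n)$.

## IX. CONCLUSION

We viewed the biased estimator of [1] as the value of a game and extended it to nonlinear queries. For fixed alphabets and privacy losses at most one, it meets every feasible accuracy target up to a constant factor, in polynomial time, through degree four. If tensor PCA is hard, no efficient algorithm does so at degree five. We leave open whether the dependence on the alphabet is necessary at degrees three and four, and how fast the unavoidable loss grows with $n$ at degree five.

## X. APPENDIX

***Proof. [Theorem 1]*** Let $A$ be the algorithm. Let $z,z'$ be two of the databases in the statement that differ only in entry $i$. The likelihood ratio $\Lambda$ of $A(z')$ to $A(z)$ satisfies $|\Lambda-1|\le e^{\epsilon_i}-1\le2\epsilon_i$. Thus
$$|\mathbb EA(z')-\mathbb EA(z)|=\big|\mathbb E[(A(z)-Q(z))(\Lambda-1)]\big|\le2\epsilon_i\sqrt K.$$
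Sum this along a path from $x$ to $y$ that changes each differing entry once. Then use $|\mathbb EA-Q|\le\sqrt K$ at both ends. ∎

***Proof. [Theorem 3]*** Checking each term of $Q$ gives
$$B(p,\delta_x)-Q(x)=\frac12\sum_i\big[Q(p_i,x_{-i})-Q(x)\big].\tag{5}$$
The $i$th bracket is at most $(1-p_i(x_i))\Delta_i(x)$ in absolute value. Part 1 now follows from (3).

For part 2, averaging (1) gives $|Q(p)-Q(x)|\le\beta(1+\Pi(x,p))$. Apply this to $p$ and to $(p+\delta_x)/2$, whose penalty is half that of $p$. By (4),
$$|B(p,\delta_x)-Q(x)|\le\tfrac52\beta+\tfrac32\beta\,\Pi(x,p).\tag{6}$$
So (3) bounds the bias by $5\beta/2$ when $b\ge3\beta$. With $\beta=2\sqrt K$ and $b=3\beta$, the MSE is at most $25K+72K$.

For part 3, put $\beta=2\sqrt K$, so that $b=8\beta$. Fix a sign $\theta\in\{\pm1\}$. Let $h_i=\max_a\theta[Q(a,x_{-i})-Q(x)]$, attained at $a=y_i$. By (5),
$$\max_p\Big\{\theta[B(p,\delta_x)-Q(x)]-\frac b2\Pi(x,p)\Big\}=\frac12\sum_i(h_i-8\beta\epsilon_i)_+.\tag{7}$$
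Suppose $\epsilon(S)\le2$, and let $p$ be the point mass at $(y_S,x_{-S})$. The derivation of (6) for this $p$ uses only databases within distance two of $x$. By Theorem 1 it remains valid, and it gives
$$\sum_{i\in S}h_i\le5\beta+3\beta\epsilon(S).\tag{8}$$
Let $S_0=\{i:h_i>8\beta\epsilon_i\}$. If $\epsilon(S_0)>1$, then $S_0$ has a subset $S$ with $1<\epsilon(S)\le2$, and this subset violates (8). Hence (8) applies to $S_0$, and (7) is at most $5\beta/2$. This holds for both signs, so the MSE is at most $25K+512K$. ∎

***Proof. [Theorem 4]*** Suppose $Q$ is $\beta$-stable. This assumption is used only for accuracy.

*Step 1: Reduction to a multilinear polynomial.* Choose nodes $s_0,\dots,s_r\in X$ and functions $\ell_0,\dots,\ell_r$ on $X$ such that $\sum_a\ell_a=1$, $|\ell_a|\le2$, and
$$Q(x)=\sum_{a_1,\dots,a_n}Q(s_{a_1},\dots,s_{a_n})\prod_i\ell_{a_i}(x_i).$$
For finite $X$, use all the symbols and their indicators. For $[0,1]$, use the Lagrange basis at $0,\frac14,\frac12,\frac34,1$.

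Define $F(u)$ by replacing $\ell_a(x_i)$ with $u_{ia}$ for $a\ge1$, and $\ell_0(x_i)$ with $1-\sum_au_{ia}$. Each term of $Q$ involves at most four sellers. So $F$ is multilinear of degree at most four, and its coefficients can be computed in polynomial time.

Give the coordinate $j=(i,a)$ the weight $e_j=\epsilon_i$, and write $\|u\|_e=\sum_je_j|u_j|$. On $[0,1/r]^{nr}$, $F$ is the expectation of $Q$ under a product distribution on the nodes. Coupling the marginals shows that, on this set,
$$|F(u)-F(u')|\le\beta(1+\|u-u'\|_e).$$

Put $P(y)=F(2y)$ and $\phi_{ia}(x)=\ell_a(x_i)/2$. Then $\phi(x)\in[-1,1]^{nr}$ and $Q(x)=P(\phi(x))$. We claim that, for $y,z\in[-1,1]^{nr}$,
$$|P(y)-P(z)|\le\gamma\big(1+\tfrac12\|y-z\|_e\big),\qquad\gamma=5000r^4\beta.\tag{9}$$
Let $c$ be the point with all coordinates $1/(2r)$, and consider
$$\psi(t)=F(c+t(2y-c))-F(c+t(2z-c)).$$
For $|t|\le1/(5r)$, both arguments lie in $[0,1/r]^{nr}$, so $|\psi(t)|\le\beta(1+\frac12\|y-z\|_e)$. The polynomial $\psi$ has degree at most four. By the extremal property of Chebyshev polynomials, $|\psi(1)|$ is at most $T_4(5r)\le8(5r)^4$ times this bound. This proves (9).

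*Step 2: The game.* Pad each monomial of $P$ to four factors with copies of the constant one. Evaluate two factors at $y$ and two at $z$, and average over the six choices. Summing over the monomials gives a symmetric polynomial $B(y,z)$ with $B(y,y)=P(y)$. It is multilinear and has degree at most two in each argument.

The polynomial $B(y,z)$ is the middle Bernstein coefficient of the quartic $t\mapsto P(ty+(1-t)z)$. Interpolating at five points gives
$$B(y,z)=\sum_{l=0}^4\omega_l\,P\Big(\frac l4y+\Big(1-\frac l4\Big)z\Big),\qquad\omega=\frac{(13,-64,120,-64,13)}{18}.$$
Since $\sum|\omega_l|<16$, for each $z$ in the cube the function $B(\cdot,z)$ satisfies (9) with $16\gamma$ in place of $\gamma$.

Let
$$\mathcal P=\{(m,M):M\succeq mm^{\mathsf T},\ M_{jj}\le1\text{ for all }j\},\qquad\delta_x=(\phi,\phi\phi^{\mathsf T}),$$
where $\phi=\phi(x)$. Extend $B$ to $\mathcal P\times\mathcal P$ by replacing $y_j$ with $m_j$ and $y_jy_k$ with $M_{jk}$, and likewise in the second argument. For $\mu=(m,M)$, set
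$$\Pi(x,\mu)=\frac1{5r}\sum_je_j\Big(\tfrac12|m_j-\phi_j|+M_{jj}-2m_j\phi_j+\phi_j^2\Big).$$
The expression in parentheses is convex in $\mu$. It equals $M_{jj}-m_j^2\ge0$ plus $\frac12|m_j-\phi_j|+(m_j-\phi_j)^2$, and the latter quantity lies in $[0,5]$. Each seller controls $r$ coordinates. The requirements of Section IV therefore hold.

*Step 3: The bias.* We use Grothendieck's inequality with Krivine's constant [23]. For a real matrix $H$ and vectors $u_j,u_k'$ of norm at most one, it states that
$$\Big|\sum_{j,k}H_{jk}\langle u_j,u'_k\rangle\Big|\le1.8\max_{\|z\|_\infty,\|w\|_\infty\le1}|z^{\mathsf T}Hw|.$$

Fix $x$ and write $G(y)=B(y,\phi)=G(0)+\langle h,y\rangle+y^{\mathsf T}Hy$, where $H$ is symmetric with zero diagonal. Let $z,w$ lie in the cube, with $z$ supported on a set $S$. Then
$$G\Big(\frac{w+z}2\Big)-G\Big(\frac{w-z}2\Big)=\langle h,z\rangle+z^{\mathsf T}Hw.$$
Applying the bound from Step 2 with both $w$ and $-w$ gives
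$$|z^{\mathsf T}Hw|\le16\gamma\Big(1+\frac12\sum_{j\in S}e_j\Big).\tag{10}$$

Take $\mu=(m,M)\in\mathcal P$, and let $v_j$ be vectors with Gram matrix $M-mm^{\mathsf T}$. Then $\|v_j\|\le1$ and
$$B(\mu,\delta_x)=G(m)+\sum_{j,k}H_{jk}\langle v_j,v_k\rangle.$$
For $a\ge0$, let $S_a=\{j:2^{-a-1}<\|v_j\|\le2^{-a}\}$. Put $\theta_{ak}=1$ if $k\in S_a$, put $\theta_{ak}=2$ if $k\in S_{a'}$ with $a'>a$, and put $\theta_{ak}=0$ otherwise. By symmetry of $H$,
$$\sum_{j,k}H_{jk}\langle v_j,v_k\rangle=\sum_a\sum_{j\in S_a}\sum_kH_{jk}\langle v_j,\theta_{ak}v_k\rangle.$$
All the vectors at level $a$ have norm at most $2^{-a}$. By Grothendieck's inequality and (10), the absolute value of the sum is at most
$$1.8\cdot16\gamma\sum_a4^{-a}\Big(1+\frac12\sum_{j\in S_a}e_j\Big)\le1.8\cdot16\gamma\Big(\frac43+2\sum_je_j\|v_j\|^2\Big).$$
We also have $\|v_j\|^2\le M_{jj}-2m_j\phi_j+\phi_j^2$ and $|G(m)-Q(x)|\le16\gamma(1+\frac12\|m-\phi\|_e)$. Together these give
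$$|B(\mu,\delta_x)-Q(x)|\le64\gamma\big(1+5r\,\Pi(x,\mu)\big).$$
By (3), $|g_b(x)-Q(x)|\le64\gamma\le b/10$ whenever $b\ge640r\gamma$.

*Step 4: Computation.* The body $\mathcal P$ has polynomially bounded radius and an efficient membership test, and it contains a ball of constant radius around $(0,I/2)$. Over such a body, the ellipsoid method minimizes an efficiently evaluable convex function to additive error $\eta$, in time polynomial in the input size and $\log(1/\eta)$ [24, Sec. 4.3]. In (2), the inner problem is concave and its value is convex in $\mu$. Two nested applications therefore compute $g_b(x)$ deterministically to error $\eta$.

Take $\eta=b\epsilon_{\min}/2$, where $\epsilon_{\min}$ is the least positive $\epsilon_i$, or one if there is none. Call the result $\tilde g_b(x)$. The data of sellers with $\epsilon_i=0$ do not occur in the program. So for every $i$, changing $x_i$ changes $\tilde g_b$ by at most $2b\epsilon_i$. Hence $\tilde g_b(x)+N(2b)$ is always $\epsilon$-private.

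If $b\ge640r\gamma$, the bias is at most $b$ and the MSE is at most $9b^2$. Taking $\beta=2\sqrt K$ and $b=640r\gamma$ completes the proof. ∎

***Proof. [Theorem 5]*** Let $\beta$ be the least stability constant of $Q$ on databases whose entries are nodes. Only these databases were used above, and $\beta^2\le4K^*$ by Theorem 1. The preceding proofs give a constant $c$ and efficiently computable functions $\tilde g_b$, with sensitivity at most $2b\epsilon_i$ to seller $i$, such that $|\tilde g_b-Q|\le b$ whenever $b\ge c\beta$.

Let $\beta_0$ be the largest absolute value of a nonconstant coefficient of the polynomial $F$ from Step 1. Each such coefficient is a signed sum of at most eight differences between neighboring databases, so $\beta_0\le16\beta$. At a database of nodes, at most $n^4$ nonconstant monomials are nonzero, so $\beta\le2n^4\beta_0$. If $\beta_0=0$, then $Q$ is constant and we release it exactly.

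Otherwise, put $b_j=2^jc\beta_0/16$ for $0\le j\le J=\lceil\log_2(32n^4)\rceil$. Define
$$T_j=\max_{l\ge j}\frac{|\tilde g_{b_j}(x)-\tilde g_{b_l}(x)|}{b_l}.$$
This score has sensitivity at most $4\epsilon_i$ to seller $i$. Select $j$ with probability proportional to $8^{-j}e^{-T_j/16}$, and release $\tilde g_{b_j}(x)+N(4b_j)$. The selection [25] and the release each cost seller $i$ at most $\epsilon_i/2$.

Let $k$ be the first index with $b_k\ge c\beta$. Then $b_k\le2c\beta$ and $T_k\le2$. So $j$ is selected with probability at most $2\cdot8^{k-j}e^{-T_j/16}$.

An index $j\ge k$ has MSE at most $33\cdot4^{j-k}b_k^2$, so these indices contribute $O(b_k^2)$ in total. An index $j<k$ has bias at most $(T_j+1)b_k$ and variance at most $32b_k^2$. The selected score exceeds $t$ with probability at most $3\cdot8^Je^{-t/16}$, so its second moment is $O(J^2)$. The total MSE is $O(J^2\beta^2)$. ∎

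***Proof. [Theorem 6]*** Suppose that an algorithm $A$ has the stated property for some $C$, with the constant $K_0$ defined in Step 3. Fix a large power of two $L$, depending only on $C$, and put
$$\rho=L^{-2}=2^{-\ell},\qquad D=2^{\ell-1},\qquad\tau=1-2\rho.$$
Asymptotic notation refers to $n\to\infty$ with $L$ fixed. We write $\circ$ for the coordinatewise product. As usual for tensor PCA, the reduction may sample real Gaussian variables.

*Step 1: A hidden set of sellers.* Let $\Gamma=\mathbb F_2^\ell\setminus\{0\}$. For $a\in\mathbb F_2^\ell$, let $\Gamma_a=\{c\in\Gamma:\langle a,c\rangle=1\}$. This set has $D$ elements when $a\neq0$. Take a prime $q\ge2D$ and identify $\Gamma$ with a subset of $\mathbb F_q$. Index the coordinates of the spike $v$ by $\Gamma\times\mathbb F_q$, so that $s=(2D-1)q$.

The sellers are the $n=q^D$ polynomials $f$ over $\mathbb F_q$ of degree less than $D$. Thus $n\le s^D=O(n)$. Set
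$$\chi_a(f)=\prod_{c\in\Gamma_a}v_{c,f(c)}.$$
Since $\Gamma_{a+a'}$ is the symmetric difference of $\Gamma_a$ and $\Gamma_{a'}$, the map $a\mapsto\chi_a(f)$ is a character of $\mathbb F_2^\ell$. Let $S$ be the set of sellers for which this character is trivial. Let $\sigma\in\{\pm1\}^n$ equal $-1$ exactly on $S$. Then
$$\mathbf 1_S(f)=\rho\Big(1+\sum_{a\in\Gamma}\chi_a(f)\Big),\qquad\sigma_f-\tau=-2\rho\sum_{a\in\Gamma}\chi_a(f).\tag{11}$$

Distinct pairs $(a,f)$ with $a\ne0$ give distinct monomials in $v$. Indeed, the monomial determines $\Gamma_a$, and hence $a$, and it determines $D$ values of $f$. This has two consequences.

First, $|S|$ has mean $\rho n$ and variance at most $\rho n$. Hence $|S|\le2\rho n$ with probability $1-o(1)$.

Second, (11) can be written as $\sigma-\tau\mathbf 1=Wv^{\otimes D}$ for a fixed matrix $W$ whose rows have disjoint supports. Each row has norm at most $2\sqrt\rho\le1$, so the operator norm satisfies $\|W\|\le1$.

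Since $D$ is even, we can also define a linear map $E$ from tensors of order $D$ to $\mathbb R^n$ by
$$E(Y)=s^{-D/2}\Big(\sum_{j_1,\dots,j_{D/2}}Y_{j_1j_1\cdots j_{D/2}j_{D/2}}\Big)\mathbf 1.$$
It satisfies $Ev^{\otimes D}=\mathbf 1$ and $\|E\|=\sqrt n\,s^{-D/4}\le n^{1/4}$.

*Step 2: Terms that can be concealed.* For $w\in\{\pm1\}^n$, define
$$U(w)=\frac{\langle\mathbf 1,w\rangle}n,\qquad V(w)=\frac{\langle\sigma,w\rangle}n,\qquad R(w)=n^{-3.05}\langle Z,w^{\otimes5}\rangle,$$
where $Z$ is a standard Gaussian tensor independent of $v$. Each $R(w)$ has variance $n^{-1.1}$. A union bound gives $\max_w|R(w)|\le\frac12$ with probability $1-o(1)$.

We claim that, for any fixed $c_3,c_4,c_5$, no polynomial-time test has more than $o(1)$ advantage in distinguishing the polynomials
$$R\qquad\text{and}\qquad R+\sum_{k=3}^5c_k(V-\tau U)^kU^{5-k}.\tag{12}$$
Let $T$ be an instance of tensor PCA of order $5D$, and let
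$$\Phi=\sum_{k=3}^5c_k\,W^{\otimes k}\otimes E^{\otimes(5-k)}.$$
We have $\|\Phi\|=O(n^{1/2})$ and $1/\lambda=s^{10D/7}=O(n^{10/7})$. Thus $\|\Phi\|/\lambda=O(n^{27/14})=o(n^{1.95})$. For large $n$, we may therefore add to $\Phi(T)/\lambda$ an independent centered Gaussian tensor with covariance $n^{3.9}I-\Phi\Phi^{\mathsf T}/\lambda^2$. Call the sum $Y$.

Without a spike, $Y$ is distributed as $n^{1.95}Z$. With a spike, it is distributed as
$$n^{1.95}Z+\sum_{k=3}^5c_k(\sigma-\tau\mathbf 1)^{\otimes k}\otimes\mathbf 1^{\otimes(5-k)}.$$
So $n^{-5}\langle Y,w^{\otimes5}\rangle$ has the corresponding distribution in (12). The reduction takes polynomial time, and Assumption 1 proves the claim. The sums in (12) are exactly the quintic forms in $U,V$ that are divisible by $(V-\tau U)^3$.

*Step 3: Interpolation.* Put $t=\rho/(1-\rho)$, and change variables by $U=\xi+t\eta$ and $V=\xi-t\eta$. Then
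$$V-\tau U=2\rho(\xi-\eta),\qquad U-\tau V=2\rho(\xi+\eta).$$
On the cube, $\xi=\frac1n\sum_{i\notin S}w_i$ and $\eta=\frac1{tn}\sum_{i\in S}w_i$. Hence $|\xi|\le1$, and $|\eta|\le2$ whenever $|S|\le2\rho n$.

For $1\le j\le L$, consider $\Psi_j=(j-1)V^5-jU^5$ as a form in $\xi,\eta$. Its $\xi^5$ coefficient is $-1$. Its other coefficients are at most $20Lt\le20$ in absolute value. By Hermite interpolation, there is a unique quintic form $H_j$ such that
$$(\xi-\eta)^3\mid H_j,\qquad(\xi+\eta)^3\mid H_j-\Psi_j.$$
The linear map $\Psi_j\mapsto H_j$ depends on no parameter. So there is an absolute constant $c_0$ with $|H_j|\le c_0$ whenever $|\xi|\le1$ and $|\eta|\le2$.

The form $P_j(U,V)=jU^5+H_j$ satisfies
$$(V-\tau U)^3\mid P_j-jU^5,\qquad(U-\tau V)^3\mid P_j-(j-1)V^5.\tag{13}$$
Define the random queries
$$G_j=jU^5+R\quad(0\le j\le L),\qquad F_j=P_j(U,V)+R\quad(1\le j\le L).$$

Set $\epsilon=L/(2n)$ and $K_0=800+(c_0+1)^2$. Changing one entry changes $jU^5$ by at most $10L/n=20\epsilon$. So $jU^5+N(20)$ is $\epsilon$-private, and it is $K_0$-accurate for every query within uniform distance $c_0+1$ of $jU^5$.

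We hand a query to $A$ as its list of multilinear coefficients, rounded to multiples of $n^{-6}$. Rounding changes its values by at most $1/n$. Therefore, with probability $1-o(1)$, the pair $(\epsilon,K_0)$ is feasible for all the rounded $F_j$ and $G_j$, and for all their versions under sign changes of the variables.

*Step 4: A chain of comparisons.* For a random polynomial $F$, draw an independent uniform $x\in\{\pm1\}^n$. Run $A$ on the query $y\mapsto F(x\circ y)$ and the database $x$. Let $\pi(F)$ be the probability that the output exceeds $L/2$. This is a polynomial-time test of $F$. Step 2 and the first relation in (13) give
$$\pi(G_j)=\pi(F_j)+o(1).$$

Let $F_j'(w)=F_j(\sigma\circ w)$ and $x'=x\circ\sigma$. The queries $y\mapsto F_j(x\circ y)$ and $y\mapsto F_j'(x'\circ y)$ are identical. Moreover, $x'$ is uniform and independent of $(\sigma,R)$. With probability $1-o(1)$, the instance is feasible and $d(x,x')=\epsilon|S|\le1/L$. Privacy of $A$ then gives
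$$\pi(F_j)\le e^{1/L}\pi(F_j')+o(1).$$

The substitution $w\mapsto\sigma\circ w$ exchanges $U$ and $V$, and it preserves the joint law of $(\sigma,R)$. Thus $F_j'$ is distributed as $P_j(V,U)+R$. By the second relation in (13), $P_j(V,U)-(j-1)U^5$ is divisible by $(V-\tau U)^3$. Step 2 gives
$$\pi(F_j')=\pi(G_{j-1})+o(1).$$

Combining these comparisons for $j=1,\dots,L$, we obtain
$$\pi(G_L)\le e\,\pi(G_0)+o(1).\tag{14}$$
In the experiment for $G_j$, the true answer is within one of $j$ with probability $1-o(1)$. Choose $L$ so that $CK_0/(L/2-1)^2\le1/5$. Accuracy of $A$ and Markov's inequality give $\pi(G_0)\le1/5+o(1)$ and $\pi(G_L)\ge4/5-o(1)$. Since $e<4$, this contradicts (14). ∎
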